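# Exact dynamic-programming updates for typical partially observable Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Cassandra and Kaelbling proved that an exact dynamic-programming update in a partially observable Markov decision process (POMDP) is intractable even when its result has few vectors. Their witness algorithm is efficient when each action's value function also has few vectors, and they asked whether this is typical. We answer the question for an arbitrary POMDP whose immediate rewards are perturbed by Gaussian noise of standard deviation $\sigma$. The per-action sets can remain exponentially larger than the result. Nevertheless, a new algorithm, the island algorithm, computes the exact result with high probability in time $N^{\mathrm{polylog}(N)/\sigma^2}$, where $N$ is the size of the input plus that of the actual output. Under the randomized Gap Exponential Time Hypothesis, the exponent is optimal up to the polylogarithmic factor. The analysis rests on a structural theorem: after perturbation, every connected region in which an action is best contains a sparse information state.

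## 1 Introduction

Exact POMDP methods repeatedly transform one piecewise-linear convex value function into another. The new function may need exponentially many vectors, so the natural goal is a running time governed by the size of the answer. Littman, Cassandra and Kaelbling [14] showed that polynomial time in this sense is impossible unless $\mathcal{RP}=\mathcal{NP}$. Their witness algorithm is instead polynomial in the total size of the value functions of the individual actions. The two measures were close in their experiments, and they left open whether the same holds for typical POMDPs.

We study this question using smoothed analysis [20]. An adversary chooses the dynamics, the observations, the rewards and the current value function, and only the rewards are then perturbed. We show that noise does not bring the two measures together. It does, however, destroy the mechanism behind the hardness theorem. For noise of inverse-polylogarithmic size, an exact update takes time quasi-polynomial in the input and the true output, with no restriction on the numbers of states, actions or observations. We also prove a nearly matching lower bound, and we obtain polynomial time for stronger noise and for the random POMDPs of [14].

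## 2 Problem Formulation

We use the notation of [14]. The states, observations and actions form finite sets $S$, $Z$ and $A$, with $n=|S|\ge2$ and $|A|\ge2$. The entry $P(z,a)[i,j]$ is the probability that action $a$ in state $i$ leads to state $j$ and observation $z$. The reward vector of $a$ is $r(a)$, and $0<\beta\le1$ is the discount factor. Information states form the probability simplex $X$ over $S$. An information state is *$s$-sparse* if it has at most $s$ nonzero entries.

A finite set $\Gamma$ represents $v(x)=\max_{\gamma\in\Gamma}x\cdot\gamma$. A *table* is a map $g:Z\to\Gamma$. Define

$$G^a=\Big\{r(a)+\beta\sum_zP(z,a)\,g(z):g\text{ a table}\Big\},\qquad [H^av](x)=\max_{\gamma\in G^a}x\cdot\gamma,$$

and $Hv=\max_aH^av$. Let $\Gamma^a$ and $\Gamma'$ be the minimal sets representing $H^av$ and $Hv$. We use two facts from [14, Theorems 2 and 6].

- $\Gamma^a$ consists of the vectors that are strictly best in $G^a$ at some information state. The same holds for $\Gamma'$ and $\bigcup_aG^a$.
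- Given $a$ and $x$, one can find in polynomial time a table whose vector lies in $\Gamma^a$ and attains $[H^av](x)$.

In a *$\sigma$-perturbed instance*, where $0<\sigma\le1$, the matrices $P(z,a)$ are arbitrary. So are $\Gamma$ and the base rewards $\bar r(a)$, scaled to have entries in $[-1,1]$. The rewards are

$$r(a)=\bar r(a)+\xi_a,$$

where all entries of the $\xi_a$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Problem Statement** *Given a $\sigma$-perturbed instance, compute its set $\Gamma'$ exactly, in time bounded in terms of $\sigma$ and $N$, where $N$ is the input length plus $|\Gamma'|$.*

Here $|\Gamma'|$ refers to the instance actually drawn, and not to an expectation. It cannot be dropped from the bound: the exponential example in [14, Theorem 3] has a single action, so reward noise does not change its size.

An instance is *generic* if no two vectors belonging to different actions agree in any coordinate. This holds with probability one. We analyze real-valued noise; Appendix A.4 shows that rounding it to polynomially many bits is harmless.

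## 3 Computational Complexity

The witness algorithm constructs every $\Gamma^a$, as do incremental pruning and its region-based refinement [6, 10]. Our first result shows that noise does not make this approach efficient.

**Theorem 1** *There is a family of instances with $|A|=2$, $|Z|=n$ and $|\Gamma|=n+2$ such that, for every $0<\sigma\le1$, with probability $1-e^{-\Omega(n)}$,*
$$|\Gamma'|\le2n+2\qquad\text{and}\qquad\sum_a|\Gamma^a|\ge2^n-2.$$

The proof is in Appendix A.2. In the terminology of [14], these perturbed POMDPs are polynomially output bounded but not polynomially action-output bounded. Our main result says that the stronger restriction can be dispensed with.

**Theorem 2** *Given $\sigma$, $0<\delta<1$ and any $\sigma$-perturbed instance, with probability at least $1-\delta$ the island algorithm returns exactly $\Gamma'$ in time*
$$N^{O\left(\log^{10}(N/(\sigma\delta))/\sigma^2\right)}.$$
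*The algorithm is deterministic and is given no bound on $|\Gamma'|$.*

The factor $1/\sigma^2$ in the exponent is necessary under a standard assumption. The *randomized Gap Exponential Time Hypothesis* (Gap-ETH) [9, 16] asserts that there are $\varepsilon,c_1>0$ with the following property. No bounded-error algorithm running in time $O(2^{c_1\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $\varepsilon\nu$ clauses.

**Theorem 3** *Assume randomized Gap-ETH. For some $c>0$, no algorithm computes $\Gamma'$ within time $N^{c/\sigma^2}$ with probability $9/10$ on every $\sigma$-perturbed instance. The hard instances can be chosen with $\sigma=\Theta((\log n)^{-p})$, for any fixed $p\ge1/2$, or with $\sigma=n^{-\Theta(1)}$.*

The proof is in Appendix A.3. In particular, time $N^{\Omega(\log n)}$ is needed when $\sigma$ is a small multiple of $1/\sqrt{\log n}$. Section 5 shows that polynomial time suffices when $\sigma$ is a large multiple of the same quantity.

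To our knowledge, no earlier exact algorithm has a guarantee like Theorem 2. The exponential bounds of [14] for enumeration and for Cheng's algorithms [8] are worst-case results. Recent smoothed analyses with perturbed rewards concern fully observed deterministic games [3, 15].

Sparse solutions have a longer history. Sampling gives sparse *approximate* solutions in quasi-polynomial time [13, 17]. This does not by itself give exact solutions after perturbation: Nash equilibria can be approximated in this way, yet remain PPAD-hard under bounded noise of constant magnitude [5]. Chen, Peng and Zhang [7] proved exact sparsity for the global optimum of a fully random quadratic program on the simplex. We need sparsity in every connected component, for an adversarial function with exponentially many pieces, when only a linear term is random.

## 4 The Island Algorithm

Assume that the instance is generic. For each action $a$ let

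$$W^a=\max_{b\ne a}H^bv,\qquad X^a=\{x\in X:[H^av](x)>W^a(x)\}.$$

The set $X^a$ is open in $X$. We call its connected components the *islands* of $a$. For $\gamma\in G^a$ define the convex sets

$$C(\gamma)=\{x\in X:x\cdot\gamma=[H^av](x)\},\qquad D(\gamma)=\{x\in X:x\cdot\gamma>W^a(x)\}.$$

The sets $C(\gamma)$ with $\gamma\in\Gamma^a$ are the *cells* of a polyhedral subdivision of $X$.

A vector $\gamma\in\Gamma^a$ lies in $\Gamma'$ exactly when its cell meets $X^a$. Indeed, if it does, then so does the interior of the cell, and there $\gamma$ is strictly best. The converse follows from genericity. Since $C(\gamma)\cap X^a\subseteq D(\gamma)\subseteq X^a$, such a cell meets just one island, and that island contains $D(\gamma)$. We say that $\gamma$ *belongs* to it.

Let $U_s$ be the set of vectors, over all actions, that belong to an island containing an $s$-sparse information state. Thus $U_1\subseteq U_2\subseteq\dots\subseteq U_n=\Gamma'$.

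**Lemma 1** *If $x$ is $s$-sparse, then $[Hv](x)=\max_{\gamma\in U_s}x\cdot\gamma$.*

**Proof:** Consider the face of $X$ spanned by the support of $x$. By genericity, a dense subset of this face is free of ties between actions. Each point of that subset lies in an island, so a vector of $U_s$ is best there. Continuity gives the claim. □

The difficulty in [14, Theorem 4] is that a small island can be hidden deep inside the simplex. The next theorem says that noise prevents this. For an integer $M\ge1$ put

$$L(M)=\Big\lceil\log_2\frac{16\,n|A|M}{\sigma\delta}\Big\rceil,\qquad s(M)=\big\lceil c_0L(M)^{10}/\sigma^2\big\rceil,$$

where $c_0$ is a sufficiently large absolute constant.

**Theorem 4** *With probability at least $1-\delta/2$, the following holds simultaneously for all $M$ and $s$ with $s(M)\le s\le n$: if $|U_s|\le M$, then $U_s=\Gamma'$.*

The proof is in Appendix A.1. It takes a noise vector that hides an island and raises some of its coordinates slightly, in exponentially many ways. It then shows that each resulting vector has few preimages. Noise vectors that hide an island must therefore be rare.

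The hypothesis of Theorem 4 involves only vectors that have already been found, so it supplies a stopping rule. Table 1 gives the algorithm.

```
island(Γ) := {
    U := ∅
    for s := 1 to n {
        foreach face F of X spanned by s states
            foreach (a, x) in seeds(F)
                U := U ∪ explore(a, x)
        if (s = n or s ≥ s(|U|)) then return U
    }
}
```

Table 1: The island algorithm.

The routine `explore` walks between neighboring cells, an idea that goes back to Smallwood and Sondik [19] and is also used for Minkowski sums [11]. Here the walk is confined to cells that contribute to $\Gamma'$.

**Lemma 2** *Given $x\in X^a$, a routine* `explore`$(a,x)$ *finds, in time polynomial in $N$ and the length of $x$, a subset of $\Gamma'$ containing every vector that belongs to the island of $x$.*

**Proof:** Begin with a vector of $\Gamma^a$ that is best at $x$. If $\gamma$ is constructed from the table $g$, then

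$$C(\gamma)=\{y\in X:\ y\,P(z,a)(g(z)-\gamma')\ge0\text{ for all }z\in Z,\ \gamma'\in\Gamma\}.$$

Linear programming identifies each facet of this cell that is not in the boundary of $X$. It also gives a point $y$ in the relative interior of the facet and an outward direction $u$. For every $z$, choose $\gamma'\in\Gamma$ to maximize $(yP(z,a)\gamma',\,uP(z,a)\gamma')$ lexicographically. The resulting table is best at $y+\epsilon u$ for small $\epsilon>0$, so it constructs the vector $\gamma^+$ of the neighboring cell.

Keep $\gamma^+$, and later expand it in the same way, if it is new and

$$\max_{y\in C(\gamma^+)}\big(y\cdot\gamma^+-W^a(y)\big)>0.$$

This is a linear program whose exponentially many constraints have polynomial length. A violated constraint is found by computing the best vector of each other action at $y$. The ellipsoid method therefore solves the program in polynomial time [12]. Only vectors of $\Gamma'$ are kept, and each has at most $|Z||\Gamma|$ neighbors.

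The part of an island in the relative interior of $X$ is open and connected. It remains connected after the faces of codimension at least two are removed. Any two cells meeting the island are thus joined by a chain of neighboring cells that meet it, so the walk reaches them all. □

**Lemma 3** *For a face $F$ spanned by $s$ states, a routine* `seeds`$(F)$ *finds, in time $N^{O(s)}$, a list of pairs $(a,x)$ with $x\in X^a$ that includes a point of every island meeting $F$.*

**Proof:** For each action, the hyperplanes $xP(z,a)(\gamma-\gamma')=0$ cut $F$ into at most $(|Z||\Gamma|^2+1)^s$ regions. This bounds the number of pieces of $H^av$ on $F$, and also of every partial sum over observations. Adding observations one at a time and pruning by linear programming therefore lists the pieces of every $H^av$ on $F$ in time $N^{O(s)}$.

For each piece $\gamma$, one more linear program finds a point of $D(\gamma)\cap F$ if there is one. If an island of $a$ contains $y\in F$, then $y\in D(\gamma)$ for some listed piece $\gamma$ of $H^av$. By convexity, the point found for $\gamma$ is in the same island. □

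**Proof of Theorem 2:** By Lemmas 2 and 3, after round $s$ we have $U_s\subseteq U\subseteq\Gamma'$. The algorithm stops by round $s(|\Gamma'|)$, and round $s$ takes time $N^{O(s)}$. When it stops, either $s=n$ or Theorem 4 applies with $M=|U|$. In both cases $U=\Gamma'$. The remaining failure probability of $\delta/2$ covers rounding. □

Theorem 2 can be applied stage by stage to a finite-horizon problem in which each stage's rewards are perturbed independently, because the value function entering an update depends only on later stages. For fixed $\beta<1$, rescaling the vectors costs only a logarithmic factor in $1/\sigma$. For inverse-polylogarithmic $\sigma$, the whole problem is then solved exactly in time quasi-polynomial in the input and the total size of the optimal value functions.

## 5 Randomly Generated POMDPs

With more randomness, each action has just one island and the search over faces is unnecessary.

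**Theorem 5** *In each of the following models, $\Gamma'$ can be computed in time polynomial in $N$ with probability tending to one as $n\to\infty$, uniformly in $|Z|$.*

1. *Any $\sigma$-perturbed instance with $\sigma\ge5/\sqrt{\ln n}$ and $|A|\le\exp(n^{1/4})$.*
2. *The model of [14, Section 5], in which $|A|$ and $|\Gamma|$ are fixed, the rows of the transition and observation matrices are independent and uniform on their simplices, and rewards are independent and uniform on $[0,10]$. We take the entries of $\Gamma$ to be independent draws from a fixed bounded distribution.*

**Proof:** Suppose a point $x_a$ lies in $D(\gamma)$ for every $\gamma\in G^a$. Then $X^a=\bigcup_\gamma D(\gamma)$ is connected, and `explore`$(a,x_a)$ finds all its vectors. It suffices to find such a point for each action.

In the first model, with high probability each $\xi_a$ has $\lceil n^{1/3}\rceil$ entries exceeding $\sigma\sqrt{\ln n}\ge5$, since the expected number of such entries is $n^{1/2-o(1)}$. Let $x_a$ be uniform on these states. For $b\ne a$, independence gives $\Pr[x_a\cdot\xi_b>1/2]\le\exp(-n^{1/3}/8)$. Hence, with high probability, $x_a\cdot(r(a)-r(b))>2$ for all $a\ne b$. Linear programming finds a point satisfying these inequalities. Any such point will do, because future values lie in $[-1,1]$.

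In the second model, let $\bar\gamma$ be the mean of an entry of $\Gamma$. For every table $g$, component $i$ of $\sum_zP(z,b)g(z)$ differs from $\bar\gamma$ by at most

$$E_{i,b}=\sum_z\sum_{\gamma\in\Gamma}\Big|\sum_jP(z,b)[i,j]\,(\gamma[j]-\bar\gamma)\Big|.$$

Each $P(z,b)[i,j]$ has second moment at most $4/(n|Z|)^2$, so $\mathbb E\,E_{i,b}=O(n^{-1/2})$. With high probability each action $a$ has a state $i$ at which $r(a)[i]>9$ and all other rewards are below $8$. This state is chosen independently of the $E_{i,b}$. By Markov's inequality, with high probability $E_{i,b}<1/2$ for every $b$, and the corner at $i$ serves as $x_a$. The first round of Table 1 then finds all of $\Gamma'$. □

## 6 Conclusions

Perturbed POMDPs need not be action-output bounded, but their exact updates can still be computed in time governed by the true output. The time is polynomial for noise above a threshold of order $1/\sqrt{\log n}$. Below it, assuming Gap-ETH, the best exponent is $1/\sigma^2$ up to polylogarithmic factors.

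These are asymptotic results. We have not implemented the algorithm, and the constants in its stopping rule are far too large for practical use. The proof of Theorem 4 uses the tails of the Gaussian density and does not cover bounded noise. It also requires $\Gamma$ to be independent of the perturbation, so it does not cover value iteration that reuses one perturbed reward function at every stage.

## A Appendix

### A.1 Proof of Theorem 4

The *traces* of a family of sets on $Y$ are the intersections of its members with $Y$. The family *shatters* $Y$ if every subset of $Y$ is a trace. The Sauer–Shelah lemma [18] states that a family of subsets of a $d$-element set that shatters no set of size $d_0$ has at most $\sum_{j<d_0}\binom dj$ members. We also use the entropy bound $\sum_{j\le d/10}\binom dj\le2^{d/2}$.

Call the noise *moderate* if all its entries have absolute value at most $2\sigma\sqrt{L(1)}$. This fails with probability at most $2n|A|e^{-2L(1)}\le\delta/8$.

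**Lemma 4** *Fix an action $a$ and integers $M,k$ with $s(M)\le k\le n$, and let $L=L(M)$. Let $\mathcal E$ be the event that the instance is generic, the noise is moderate, $|U_{k-1}|\le M$, and $U_k\setminus U_{k-1}$ contains a vector of action $a$. Then $\Pr[\mathcal E]\le2^{1-L}$.*

This implies the theorem. If the conclusion fails for $s$ and $M$, take the least $k>s$ with $U_k\ne U_s$. Then $|U_{k-1}|\le M$. For each $k$, only the largest $M$ with $s(M)\le k$ need be considered. A union bound over $a$ and $k$ costs at most $\delta/8$.

**Proof of Lemma 4:** Condition on the noise of the other actions, so that $W=W^a$ is fixed, and write $\xi=\xi_a$. In this proof $\gamma$ ranges over the *unperturbed* minimal set of action $a$. The actual vector is $\gamma+\xi$, and "$\gamma\in U_s$" and $D(\gamma)$ refer to that vector. The cell $C(\gamma)$ does not depend on $\xi$. All value functions are extended homogeneously to nonnegative vectors. Put

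$$R=3\sqrt L,\qquad\eta=\frac{10^{-5}}L,\qquad t=\frac{\sigma\eta}{100L^{3/2}},\qquad q=\Big\lceil\frac{1280R^2}{t^2}\Big\rceil.$$

On $\mathcal E$, the vectors of all actions have entries in $[-R,R]$. Since $q=O(L^6/\sigma^2)$, a large enough $c_0$ ensures

$$k\ge4qL^2/\eta^2.\tag{1}$$

**Step 1: a peak of a hidden island.** Define

$$m(\gamma)=\max\{y\cdot(\gamma+\xi)-W(y):\ y\in C(\gamma),\ y\text{ is }k\text{-sparse}\},$$

with $\max\emptyset=-\infty$. For $\xi\in\mathcal E$, let $\mu$ be the largest $m(\gamma)$ over $\gamma\notin U_{k-1}$, attained by a vector $\gamma$ and a point $x$. By the definition of $\mathcal E$ we have $\mu>0$. The island of $\gamma$ contains no $(k-1)$-sparse point. Three properties follow.

**(P1)** *Every $k$-sparse $y\in X$ satisfies $y\cdot(\gamma+\xi)-W(y)\le\mu$.*

Otherwise $y\in D(\gamma)$. A vector $\gamma'$ whose cell contains $y$ then belongs to the same island, so $\gamma'\notin U_{k-1}$. But $m(\gamma')>\mu$.

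**(P2)** *The point $x$ has exactly $k$ nonzero entries, each at least $\mu/(2R)$.*

Setting entry $i$ to zero lowers $x\cdot(\gamma+\xi)-W(x)$ by at most $2Rx[i]$. The result cannot be positive, because $D(\gamma)$ contains no $(k-1)$-sparse point.

**(P3)** *Some convex combination $\omega$ of vectors of the other actions satisfies $x\cdot\omega=W(x)$ and $(\gamma+\xi-\omega)[i]=\mu$ throughout the support of $x$.*

By (P1) and the minimax theorem on the face spanned by the support, some such $\omega$ has $(\gamma+\xi-\omega)[i]\le\mu$ there. Also $x\cdot(\gamma+\xi-\omega)\ge x\cdot(\gamma+\xi)-W(x)=\mu$. Equality therefore holds throughout.

We fix measurable choices of $\gamma,x,\omega$, and of the objects below, as functions of $\xi$. All the conditions involved are semialgebraic.

**Step 2: the peak is not too low.** This step is a winner-gap argument in the manner of [4]. Write $\xi=\xi^\perp+\tau\mathbf 1$, where $\tau\sim\mathcal N(0,\sigma^2/n)$ is independent of $\xi^\perp$. Given $\xi^\perp$, each finite $m(\gamma)$ is $\tau$ plus a constant. On $\mathcal E$ at most $M$ of these numbers exceed $\mu$, so $\mu$ is one of the $M+1$ largest. Hence

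$$\Pr[\mathcal E,\ \mu<2^{-2L}]\le(M+1)\,2^{-2L}\frac{\sqrt n}{\sigma\sqrt{2\pi}}\le2^{-L}.$$

From now on assume $\mu\ge2^{-2L}$. By (P2), the nonzero entries of $x$ lie in $[2^{-3L},1]$.

**Step 3: many nearly equal entries.** Cover $[2^{-3L},1]$ by at most $4L/\eta$ fixed intervals of the form $[w,(1+\eta)w)$. One of them contains $h\ge\eta k/(4L)$ entries of $x$. Let $T$ be the set of these $h$ states, and let $B=\{i:x[i]\ge(1+\eta)w\}$. By (1),

$$\eta h\ge qL\ge16R/t.\tag{2}$$

Call $(w,h,|B|)$ the *type* of $\xi$. There are at most $4Ln^2/\eta$ types. Fix one, and let $\mathcal E'$ be the set of remaining noise vectors of that type. We will show that

$$\Pr[\mathcal E']\le(h+1)2^{-h/2}.\tag{3}$$

Since $h\ge10^5L^2$ and $n\le2^L$, these bounds sum to at most $2^{-L}$ over all types. Together with Step 2, this proves the lemma.

**Step 4: raising the noise.** A set $I$ is *admissible* for $\xi\in\mathcal E'$ if it consists of $B$ and $\lfloor h/2\rfloor$ elements of $T$. All admissible sets, for all $\xi\in\mathcal E'$, have the same size, which is at most $k$. Each $\xi$ has at least $2^h/(h+1)$ of them.

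Let $\varphi$ be the density of $\xi$ and $\mathbf 1_I$ the indicator vector of $I$. The noise is moderate and $k\le4Lh/\eta$, so

$$\frac{\varphi(\xi+t\mathbf 1_I)}{\varphi(\xi)}\ge\exp\big(-3kt\sqrt L/\sigma\big)\ge e^{-0.12h}\ge2^{-h/4}.$$

For $\zeta\in\mathbb R^S$, let $\mathcal F(\zeta)$ be the family of sets $I$ such that $\zeta-t\mathbf 1_I$ lies in $\mathcal E'$ and has $I$ as an admissible set. Summing over $I$ and translating each integral gives

$$\Pr[\mathcal E']\cdot\frac{2^h}{h+1}\cdot2^{-h/4}\le\int|\mathcal F(\zeta)|\,\varphi(\zeta)\,d\zeta.$$

Thus (3) follows once we prove that $|\mathcal F(\zeta)|\le2^{h/4}$ for every $\zeta$.

**Step 5: comparing two preimages.** Fix $\zeta$ and write $\mathcal F=\mathcal F(\zeta)$. For $I\in\mathcal F$ let $\xi_I=\zeta-t\mathbf 1_I$. Write $\gamma_I,x_I,\mu_I,\omega_I,T_I$ for the objects attached to $\xi_I$, and $U^I$ for the set $U_{k-1}$ under this noise. Put $\theta=\eta htw$. By (2), $\theta\ge16Rw$.

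For $I,J\in\mathcal F$, the lead of action $a$ at $x_J$ under the noise $\xi_I$ is

$$\Delta(I,J)=x_J\cdot(\gamma_J+\xi_I)-W(x_J)=\mu_J+t\,x_J\cdot(\mathbf 1_J-\mathbf 1_I).$$

Because $|I|=|J|$,

$$x_J\cdot(\mathbf 1_J-\mathbf 1_I)=\sum_{i\in J\setminus I}(x_J[i]-w)+\sum_{i\in I\setminus J}(w-x_J[i]).$$

Terms of the first sum are nonnegative. A term of the second is negative only if $i\in T_J$, and it is then at least $-\eta w$. Let $e(I,J)$ be the number of $i\in I$ with $x_J[i]<w/2$. These states are outside $J$, so

$$\Delta(I,J)\ge\tfrac12tw\,e(I,J)-\theta.$$

Say that $J$ is *near* $I$ if $\Delta(I,J)\le\theta$. In that case

$$|\Delta(I,J)|\le\theta,\qquad e(I,J)\le4\eta h.\tag{4}$$

We establish three claims.

**(a)** *If $\gamma_J=\gamma_I$, then $J$ is near $I$.*

Property (P1) gives $\Delta(I,J)\le\mu_I$. The point $x_I$ has a nonzero entry below $2w$, so (P2) gives $\mu_I\le4Rw\le\theta$.

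**(b)** *If $J$ is not near $I$, then $\gamma_J\in U^I$.*

Under $\xi_I$, the cell of $\gamma_J$ contains $x_J$, where the lead exceeds $\theta$. Setting one entry in $T_J$ to zero lowers the lead of $\gamma_J+\xi_I$ over $W$ by at most $4Rw<\theta$. So $D(\gamma_J)$, and hence the island of $\gamma_J$, contains a $(k-1)$-sparse point.

**(c)** *Let $d_0=\lceil800\eta h\rceil$. If $Y\subseteq I$ and $d=|Y|\ge d_0$, then the sets near $I$ have at most $2^{3d/4}$ traces on $Y$.*

The idea is to read off $J\cap Y$ approximately from a few vectors of $U^I$. Let $J$ be near $I$. Write $x=x_J$, $\alpha=\gamma_J+\xi_I$ and $\omega=\omega_J$, and let $V$ be $Hv$ under the noise $\xi_I$. Then $V(x)=\max(x\cdot\alpha,x\cdot\omega)$, so

$$2V(x)-x\cdot\alpha-x\cdot\omega=|\Delta(I,J)|\le\theta.$$

Obtain $x'$ from $x$ by setting one entry $i_0\in T_J$ to zero. The left side changes by at most $8Rw\le\theta$.

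By Lemma 1, $U^I$ represents $V$ on the face spanned by the support of $x'$. The linear functions given by $\alpha$ and $\omega$ are at most $V$ there. The minimax theorem therefore yields $p,p'\in\operatorname{conv}U^I$ with $p\ge\alpha$ and $p'\ge\omega$ coordinatewise on that support. Since $x'\cdot p$ and $x'\cdot p'$ are at most $V(x')$,

$$\sum_ix'[i]\,\big|(p-p')[i]-(\alpha-\omega)[i]\big|\le x'\cdot(p-\alpha)+x'\cdot(p'-\omega)\le2\theta.\tag{5}$$

Discard from $Y$ the state $i_0$ and the states with $x[i]<w/2$, of which there are at most $4\eta h$ by (4). Also discard the remaining states at which the absolute value in (5) exceeds $t/8$, of which there are at most $32\eta h$. In total we discard at most $37\eta h\le d/20$ states.

At every other state of $Y$, property (P3) gives

$$(\alpha-\omega)[i]=\begin{cases}\mu_J&i\in J,\\ \mu_J-t&i\notin J.\end{cases}$$

By (P2) and (2), $0<\mu_J\le2R/k\le t/8$. So $(p-p')[i]$ is within $t/4$ of $0$ if $i\in J$, and within $t/4$ of $-t$ otherwise.

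Now apply Maurey's sampling argument [17]. Draw $q$ independent pairs $(u,u')$ of vectors from $U^I$ with means $p$ and $p'$, and let $f$ be the average of the differences $u-u'$. By Chebyshev's inequality, each coordinate of $f$ differs from that of $p-p'$ by $t/4$ or more with probability at most $64R^2/(qt^2)\le1/20$. Some choice of $f$ therefore has at most $d/20$ such coordinates in $Y$. For this choice, $\{i\in Y:f[i]>-t/2\}$ differs from $J\cap Y$ in at most $d/10$ elements.

The possible averages $f$ depend only on $I$. There are at most $M^{2q}\le2^{2qL}\le2^{d/4}$ of them, and each accounts for at most $2^{d/2}$ traces. This proves (c).

**Step 6: counting preimages.** For each $\gamma$ let $\mathcal F_\gamma=\{J\in\mathcal F:\gamma_J=\gamma\}$. Suppose $\mathcal F_\gamma$ shatters a set $Y$ of size $d_0$. Then one of its members $I$ contains $Y$, and all its members are near $I$ by (a). This contradicts (c). By the Sauer–Shelah lemma, $\mathcal F_\gamma$ therefore has at most $2^{d/2}$ traces on any set of size $d=10d_0$.

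Suppose next that $\mathcal F$ shatters a set $Y$ of size $d=10d_0$, and choose $I\in\mathcal F$ containing $Y$. By (b), each member of $\mathcal F$ is near $I$ or lies in one of at most $M$ families $\mathcal F_\gamma$. Counting traces gives

$$2^d\le2^{3d/4}+M2^{d/2}\le2\cdot2^{3d/4},$$

which is false. So $\mathcal F$ shatters no set of size $10d_0$, and

$$|\mathcal F|\le(n+1)^{10d_0}\le2^{8010L\eta h}\le2^{h/4}.\qquad\square$$

### A.2 Proof of Theorem 1

Let $S=Z=\mathbb Z_n$, $\beta=1$ and $\epsilon=n^{-3}$. The set $\Gamma$ consists of the unit vectors $e_i$ and the two vectors $(1/n+\epsilon)\mathbf 1\pm\epsilon(e_0-e_1)$. Action $a$ has base reward $0$, produces a uniform observation $z$, and moves state $i$ to $i-z$. Action $b$ has base reward $1$, leaves the state unchanged, and produces a fixed observation. Then

$$[H^av](x)=x\cdot\xi_a+\frac1n\sum_z\max\Big\{\max_ix[i],\ \frac1n+\epsilon+\epsilon\big|x[z]-x[z+1]\big|\Big\}.$$

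Every nonconstant sign pattern of the cyclic differences occurs arbitrarily near the uniform distribution. Distinct patterns give distinct vectors, so $|\Gamma^a|\ge2^n-2$.

Any $x$ with $\max_ix[i]\le1/n+2\epsilon$ is within $4/n^2$ of uniform in the $\ell_1$ norm. With probability $1-e^{-\Omega(n)}$, all such $x$ satisfy $x\cdot(\xi_a-\xi_b)\le1/2$, so $b$ is strictly better than $a$ at all of them. At every other $x$ we have $[H^av](x)=x\cdot\xi_a+\max_ix[i]$. Hence $a$ contributes at most $n$ vectors to $\Gamma'$, and $b$ contributes at most $n+2$. □

### A.3 Proof of Theorem 3

As in [14, Appendix A.3], extra actions penalize information states that weight the clauses unevenly. We group clauses into blocks, as is usual in quasi-polynomial lower bounds [1], and use a small family of penalties.

Let $\ell$ and $\kappa\le2^\ell$ be positive integers, and put $\lambda=1/(2\kappa)$. Take a formula with $\nu=\kappa^2\ell^2$ clauses of three literals each. Divide it into $k=\kappa^2\ell$ blocks of $\ell$ clauses. We may assume that each block is satisfiable.

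**The penalties.** Take a four-wise independent family of $O(\kappa^4)$ vectors $y\in\{\pm1\}^{\kappa^2}$ [2]. Let $K\subseteq\{\pm1\}^k$ consist of all concatenations $(\pm y,\dots,\pm y)$ of $\ell$ signed copies of one such $y$. Split any $d\in\mathbb R^k$ into corresponding parts $d_1,\dots,d_\ell$. The inequality $\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}/(\mathbb EQ^4)^{1/2}$ gives

$$\max_{u\in K}u\cdot d\ge\sum_j\mathbb E_y|y\cdot d_j|\ge\sum_j\frac{\|d_j\|_2}{\sqrt3}\ge\lambda\|d\|_1.\tag{6}$$

**The POMDP.** There is a state $(j,\pi)$ for each block $j$ and each assignment $\pi$ of its variables that satisfies it. There are also terminal states $0$, $1$ and $\bot$, with further terminal states added so that $n=2^{\Theta(\ell)}$. The observations are the variables. Let $\beta=1$ and $\Gamma=\{\lambda e_0,\lambda e_1\}$.

The *test* action has base reward zero. From $(j,\pi)$ it chooses one of the $3\ell$ literal occurrences in block $j$ uniformly, announces its variable $z$, and moves to state $\pi(z)$.

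For each $u\in K$, with mean entry $\bar u$, there is a *quit* action. Put $r_0=\lambda(1-\varepsilon/6)$. The base reward of this action is $r_0+(u[j]-\bar u)/4$ at $(j,\pi)$ and $r_0$ at terminal states.

All transitions not yet specified go to $\bot$ with a fixed observation. The instance has size $2^{O(\ell)}$.

**The gap.** If the formula is satisfiable, let $x$ be uniform on the restrictions of a satisfying assignment to the $k$ blocks. Before perturbation, testing is worth $\lambda$ at $x$ and every quit action is worth $r_0$. Testing leads by $\lambda\varepsilon/6$.

Suppose instead that every assignment violates at least $\varepsilon\nu$ clauses. Let $x$ be supported on nonterminal states, and let $d$ be its distribution over blocks minus the uniform distribution. A table is an assignment. In each clause it violates, it disagrees with every satisfying block assignment on at least one occurrence. Testing is therefore worth at most

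$$\lambda\big(1-\varepsilon/3+\|d\|_1/6\big).$$

By (6), some quit action is worth at least $r_0+\lambda\|d\|_1/4$. Testing thus trails by at least $\lambda\varepsilon/6$. Adding mass on terminal states preserves this bound.

**The reduction.** Set $\sigma=c_2/(\kappa\sqrt\ell)$ for a small constant $c_2>0$. With probability $0.99$, all noise entries are smaller than $\lambda\varepsilon/12$ in absolute value. Then, in the unsatisfiable case, $\Gamma'$ contains only quit vectors and $N=2^{O(\ell)}$. In the satisfiable case it contains some other vector.

Run the supposed algorithm for the time it would need in the unsatisfiable case, namely

$$2^{O(c\ell/\sigma^2)}=2^{O(c\nu)}.$$

Answer "unsatisfiable" exactly when it halts and returns only quit vectors. This has bounded error, and for small $c$ it contradicts Gap-ETH.

The choices $\kappa=\lceil\ell^{\,p-1/2}\rceil$ and $\kappa=2^\ell$ give the stated noise levels. In either case, repeating clauses brings any formula to a permitted size while changing $\nu$ and $\varepsilon$ by constant factors. □

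### A.4 Finite precision

Regard each $U_s$ as a set of action–table pairs. These sets, and genericity, are determined by the signs of the $n\times n$ determinants whose rows are unit vectors or differences of vectors in $\bigcup_aG^a$. Those signs decide which intersections of cells, faces and sets $D(\gamma)$ are nonempty.

The logarithm of the number of determinants is polynomial in $n$, $|Z|$, $\log|\Gamma|$ and $\log|A|$. Each determinant is a polynomial of degree at most $n$ in the noise. Round the noise to $b$ binary places, one coordinate at a time. At each step, a determinant that is currently nonzero has at most $n$ roots in the coordinate being rounded. Its sign therefore changes with probability at most $2n2^{-b}/\sigma$.

A value of $b$ polynomial in these parameters and in $\log(1/(\sigma\delta))$ preserves every sign with probability at least $1-\delta/2$. All the linear programs above then have rational data of polynomial length.
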